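\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{A short proof of convergence of the Gauss-Newton method for convex composite optimization under a majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the semi-local theorem of Ferreira, Gon\c calves and Oliveira on the Gauss-Newton method for convex composite optimization. One inequality between chords of a convex function, integrated in two ways, controls both the scalar Newton sequence and the Gauss-Newton iterates. The step-size constraint needs no analysis of its own, because the first scalar step already covers half the distance to the root.

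\noindent
\textsc{AMSC: 49M15, 65H10, 90C30.}
\end{abstract}

\section{Introduction}

Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, and let $h:\mathbb{R}^m\to\mathbb{R}$ be convex with a nonempty set $C$ of minimizers. The problem
\begin{equation}\label{eq:p}
\min\; h(F(x))
\end{equation}
is solved by every point that satisfies the inclusion
\begin{equation}\label{eq:inc}
F(x)\in C.
\end{equation}
The Gauss-Newton method of Burke and Ferris \cite{BF} treats \eqref{eq:p} by linearizing $F$ at the current point and minimizing over steps of length at most $\Delta$. A semi-local theorem gives conditions around the starting point under which the iterates tend to a solution of \eqref{eq:inc}.

After the local results of \cite{BF,LW}, Li and Ng \cite{LN} introduced quasi-regular starting points and proved a semi-local theorem under Wang's $L$-average Lipschitz condition. Ferreira, Gon\c calves and Oliveira \cite{FGO} recast the hypothesis as a majorant condition and simplified the proof by means of the invariant regions of Ferreira and Svaiter \cite{FS02,FS09}. Later papers widen the convergence criteria \cite{ACH,AG}, or carry the method of invariant regions to other inclusions \cite{Fe,FSi}.

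In this paper we reprove the main result of \cite{FGO}, its Theorem~12, with no added hypothesis and with all its conclusions. (Numbers refer to the arXiv version.) The original proof passes through thirteen intermediate statements and refers to \cite{FS09} for three of them. Ours consists of three short propositions and one induction, all proved here. The saving has three sources.

First, the constraint $\|d\|\le\Delta$ must be shown not to interfere with the iteration. This comes down to bounding every Newton step for a scalar function $\varphi$ by the first step $\xi$. In \cite[Proposition~9]{FGO} the function $-\varphi/\varphi'$ is shown to decrease, by way of the differential inequality $\varphi\varphi''\le(\varphi')^2$; the same monotonicity serves in \cite[Lemma~6]{FSi}. We do without it. The scalar error is at least halved by each step, so the root is at most $2\xi$, and all later steps together have length at most $\xi$.

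Second, we need no invariant regions, no iteration multifunction and no lower bound for the scalar Newton map. A single chain of inequalities closes the induction, gives the quadratic estimate for the steps, and shows that the limit solves \eqref{eq:inc}.

Third, the scalar rates and the bound for the linearization error, which \cite{FGO} takes from \cite{FS09}, are obtained by integrating one elementary inequality in each of two parameters.

The remaining ideas are not new. Comparison with a scalar Newton sequence, by induction along the iterates, is Kantorovich's method, which \cite{LN} applies to this algorithm. The two inequalities in our induction hypothesis are those that define the regions of \cite{FGO}. The halving estimate and the scaled remainder estimate are those of \cite[Proposition~4 and Lemma~7]{FS09}, and our computation for the latter is the standard one; see \cite[Lemma~13]{Fe}. Proposition~\ref{pr:step} is \cite[Proposition~2]{FGO}.

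Section~\ref{sec:not} fixes notation and gives the chord inequality. Section~\ref{sec:pre} describes the algorithm and the hypotheses, and deals with the scalar sequence. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:special}, on which the proof does not depend, treats two cases with a better rate.

\subsection{Notation and auxiliary result}\label{sec:not}

The norms on $\mathbb{R}^n$ and $\mathbb{R}^m$ are arbitrary, and linear maps carry the operator norm. We write $B(x,r)$ for an open ball, $B[x,r]$ for a closed ball, and $d(x,W)$ for the distance to a set, with $d(x,\emptyset)=+\infty$. A sequence converges $R$-linearly ($R$-quadratically) if its errors are bounded by a sequence that tends to zero $Q$-linearly ($Q$-quadratically).

\begin{proposition}\label{pr:chord}
If $g:[0,R)\to\mathbb{R}$ is convex, $0\le u\le t\le t+s<R$ and $0\le\theta\le1$, then
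\begin{equation}\label{eq:chord}
g(u+\theta s)-g(u)\le\theta\,[g(t+s)-g(t)].
\end{equation}
\end{proposition}
\begin{proof}
Both sides vanish if $\theta s=0$. Otherwise divide by $\theta s$, and recall that the slope of a chord of a convex function is nondecreasing in each endpoint.
\end{proof}

\section{Preliminaries}\label{sec:pre}

For $\Delta\in(0,+\infty]$ and $x\in\mathbb{R}^n$, let $D_\Delta(x)$ be the set of solutions of
\begin{equation}\label{eq:sub}
\min\{h(F(x)+F'(x)d):\ d\in\mathbb{R}^n,\ \|d\|\le\Delta\}.
\end{equation}
The method of \cite{BF} selects a solution of nearly least norm.

\begin{algorithm}\label{alg}
Fix $\Delta\in(0,+\infty]$, $\eta\in[1,+\infty)$ and $x_0\in\mathbb{R}^n$. For $k=0,1,\ldots$, choose $d_k$ with
\[
d_k\in D_\Delta(x_k),\qquad \|d_k\|\le\eta\, d(0,D_\Delta(x_k)),
\]
and put $x_{k+1}=x_k+d_k$.
\end{algorithm}

The usual formulation stops when $0\in D_\Delta(x_k)$. In that event the rule above forces $d_k=d_{k+1}=\cdots=0$, so a terminating run appears here as an eventually constant sequence.

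\subsection{Regularity}

The solution set of the linearized inclusion, and its distance from the origin, are
\[
D_C(x):=\{d\in\mathbb{R}^n: F(x)+F'(x)d\in C\},\qquad \rho(x):=d(0,D_C(x)).
\]
Since $h$ is continuous, $C$ and $D_C(x)$ are closed.

\begin{proposition}\label{pr:step}
If $\rho(x)$ is finite and at most $\Delta$, then $\emptyset\ne D_\Delta(x)\subset D_C(x)$, and $D_\Delta(x)$ has an element of least norm, this norm being $\rho(x)$.
\end{proposition}
\begin{proof}
Let $\bar d$ be an element of $D_C(x)$ of least norm. It is feasible for \eqref{eq:sub} and gives the value $\min h$. Hence the solutions of \eqref{eq:sub} are exactly the feasible elements of $D_C(x)$, and $\bar d$ is one of them.
\end{proof}

\begin{definition}[\cite{LN}]
The point $x_0$ is quasi-regular for \eqref{eq:inc} if there are $r>0$ and an increasing function $\beta:[0,r)\to(0,+\infty)$ with
\begin{equation}\label{eq:qr}
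\rho(x)\le\beta(\|x-x_0\|)\,d(F(x),C),\qquad x\in B(x_0,r).
\end{equation}
The quasi-regular radius $r_{x_0}$ is the supremum of such $r$. The quasi-regular bound function $\beta_{x_0}$ is the pointwise infimum of all such $\beta$ on $[0,r_{x_0})$.\footnote{The definition presupposes that there is such a $\beta$. To get one, take $0=r_0<r_1<\cdots$ tending to $r_{x_0}$, with a function $\beta_j$ for each radius $r_j$, $j\ge1$, and put $\beta(t)=t+\sum_{i=1}^{j}\beta_{i+1}(r_i)$ on $[r_{j-1},r_j)$.}
\end{definition}

Note that \eqref{eq:qr} includes the requirement $D_C(x)\neq\emptyset$. Taking the infimum over $\beta$ gives
\begin{equation}\label{eq:qr2}
\rho(x)\le\beta_{x_0}(t)\,d(F(x),C)\qquad\text{whenever } \|x-x_0\|\le t<r_{x_0}.
\end{equation}

\subsection{The majorant condition}

\begin{definition}[\cite{FGO}]
Let $R>0$. A twice differentiable $f:[0,R)\to\mathbb{R}$ is called a majorant function for $F$ on $B(x_0,R)$ when
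\begin{equation}\label{eq:maj}
\|F'(y)-F'(x)\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<R$, and
\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing and convex.
\end{itemize}
\end{definition}

Given $\xi>0$ and $\alpha>0$, the auxiliary function, written $f_{\xi,\alpha}$ in \cite{FGO}, is
\begin{equation}\label{eq:phi}
\varphi(t):=\xi+(\alpha-1)t+\alpha f(t),\qquad t\in[0,R).
\end{equation}
Thus $\varphi'=\alpha(f'+1)-1$ is convex and strictly increasing, $\varphi(0)=\xi$ and $\varphi'(0)=-1$. Two conditions on $\varphi$ will appear:
\begin{itemize}
\item[{\bf h3)}] $\varphi$ has a zero $t_*\in(0,R)$ and is positive on $[0,t_*)$;
\item[{\bf h4)}] $\varphi'(t_*)<0$.
\end{itemize}
The Newton iterates $t_k$ and the Newton steps $s_k$ for $\varphi$ are given by
\begin{equation}\label{eq:tk}
t_0=0,\qquad s_k=-\varphi(t_k)/\varphi'(t_k),\qquad t_{k+1}=t_k+s_k,\qquad k=0,1,\ldots.
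\end{equation}

\begin{proposition}\label{pr:scalar}
Assume {\bf h3}. Then $\varphi'<0$ on $[0,t_*)$, the sequence $\{t_k\}$ is well defined, and for all $k\ge0$
\[
0<s_k\le\xi\le t_{k+1}<t_*,\qquad t_*-t_{k+1}\le\tfrac12(t_*-t_k).
\]
Under {\bf h4} we also have $t_*-t_{k+1}\le\dfrac{\varphi''(t_*)}{2|\varphi'(t_*)|}(t_*-t_k)^2$.
\end{proposition}
\begin{proof}
By {\bf h3}, $\varphi'(t_*)\le0$, and so $\varphi'<0$ on $[0,t_*)$. Suppose that $t_k\in[0,t_*)$, as is the case for $k=0$, and put $e=t_*-t_k$. Then $s_k>0$ and
\[
|\varphi'(t_k)|\,(t_*-t_{k+1})=\varphi(t_*)-\varphi(t_k)-\varphi'(t_k)e
=e\int_0^1[\varphi'(t_k+\theta e)-\varphi'(t_k)]\,d\theta .
\]
The integrand is positive for $\theta>0$, and by \eqref{eq:chord} it is at most $\theta[\varphi'(t_*)-\varphi'(t_k)]$. Hence
\begin{equation}\label{eq:half}
0<t_*-t_{k+1}\le\frac{\varphi'(t_*)-\varphi'(t_k)}{2|\varphi'(t_k)|}\,e\le\frac e2 .
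\end{equation}
In particular $t_k<t_{k+1}<t_*$, so by induction \eqref{eq:half} holds for all $k$.

Since $t_1=s_0=\xi$, the case $k=0$ says that $t_*\le2\xi$. Thus $t_1,t_2,\ldots$ all lie in $[\xi,2\xi)$, and no step exceeds $\xi$. For the last assertion, insert $\varphi'(t_*)-\varphi'(t_k)\le\varphi''(t_*)e$ and $|\varphi'(t_k)|\ge|\varphi'(t_*)|$ in \eqref{eq:half}.
\end{proof}

\section{Semi-local analysis for the Gauss-Newton method}\label{sec:main}

The following is Theorem~12 of \cite{FGO}, except that we omit its hypothesis $d(F(x_0),C)>0$, which is not needed.

\begin{theorem}\label{th:main}
Let $F:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable, with majorant function $f$ on $B(x_0,R)$. Let $\xi,\alpha>0$ be such that the function $\varphi$ in \eqref{eq:phi} satisfies {\bf h3}. Then \eqref{eq:tk} defines a strictly increasing sequence $\{t_k\}$ in $[0,t_*)$, which tends to $t_*$ $Q$-linearly.

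Let also $\eta\in[1,+\infty)$ and $\Delta\in(0,+\infty]$, and let $h:\mathbb{R}^m\to\mathbb{R}$ be convex with a nonempty set $C$ of minimizers. Assume that $x_0$ is quasi-regular for \eqref{eq:inc}, that $t_*\le r_{x_0}$, and that
\begin{equation}\label{eq:hyp}
\Delta\ge\xi\ge\eta\beta_{x_0}(0)\,d(F(x_0),C),\qquad
\alpha\ge\sup_{\xi\le t<t_*}\frac{\eta\beta_{x_0}(t)}{\eta\beta_{x_0}(t)[f'(t)+1]+1}.
\end{equation}
Then every step of Algorithm~\ref{alg} can be carried out. Any sequence $\{x_k\}$ that it generates stays in $B(x_0,t_*)$ and satisfies
\begin{gather}
F(x_k)+F'(x_k)(x_{k+1}-x_k)\in C,\qquad \|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad k\ge0,\label{eq:c1}\\
\|x_{k+1}-x_k\|\le\frac{t_{k+1}-t_k}{(t_k-t_{k-1})^2}\,\|x_k-x_{k-1}\|^2,\qquad k\ge1.\label{eq:c2}
\end{gather}
It converges $R$-linearly to a point $x_*\in B[x_0,t_*]$ with $F(x_*)\in C$, and
\begin{equation}\label{eq:c3}
\|x_*-x_k\|\le t_*-t_k,\qquad k\ge0.
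\end{equation}
If {\bf h4} holds as well, the convergence of $\{t_k\}$ is $Q$-quadratic and that of $\{x_k\}$ is $R$-quadratic.
\end{theorem}

\subsection{Proof of convergence}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{pr:scalar} gives the assertions about $\{t_k\}$. The denominator in \eqref{eq:hyp} is at least $1$. Clearing it, and using $|\varphi'|=1-\alpha(f'+1)$ on $[0,t_*)$, turns the condition on $\alpha$ into
\begin{equation}\label{eq:alpha}
\eta\beta_{x_0}(t)\le\alpha/|\varphi'(t)|,\qquad \xi\le t<t_*.
\end{equation}
We show by induction that
\begin{equation}\label{eq:ind}
\|x_k-x_0\|\le t_k,\qquad \eta\rho(x_k)\le s_k .
\end{equation}
For $k=0$ this follows from \eqref{eq:qr2} and \eqref{eq:hyp}, because $s_0=\xi$.

Assume \eqref{eq:ind} for some $k$. Then $\rho(x_k)\le s_k\le\xi\le\Delta$. By Proposition~\ref{pr:step}, a step $d_k$ exists, and every choice of it satisfies
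\begin{equation}\label{eq:dk}
F(x_k)+F'(x_k)d_k\in C,\qquad \|d_k\|\le\eta\rho(x_k)\le s_k.
\end{equation}
Put $u=\|x_k-x_0\|\le t_k$ and $\theta=\|d_k\|/s_k\le1$. Then $\|x_{k+1}-x_0\|\le u+\theta s_k\le t_{k+1}<t_*$, so \eqref{eq:maj} applies along the segment from $x_k$ to $x_{k+1}$. Using in turn the inclusion in \eqref{eq:dk}, then \eqref{eq:maj}, \eqref{eq:chord} and \eqref{eq:tk}, we obtain
\begin{equation}\label{eq:chain}
\begin{aligned}
\alpha\, d(F(x_{k+1}),C)
&\le\alpha\,\|F(x_k+d_k)-F(x_k)-F'(x_k)d_k\|\\
&=\alpha\,\Big\|\int_0^1[F'(x_k+\tau d_k)-F'(x_k)]d_k\,d\tau\Big\|\\
&\le\theta s_k\int_0^1[\varphi'(u+\theta\tau s_k)-\varphi'(u)]\,d\tau\\
&\le\theta^2 s_k\int_0^1[\varphi'(t_k+\tau s_k)-\varphi'(t_k)]\,d\tau\\
&=\theta^2[\varphi(t_{k+1})-\varphi(t_k)-\varphi'(t_k)s_k]=\theta^2\varphi(t_{k+1}).
\end{aligned}
\end{equation}
Since $\xi\le t_{k+1}<t_*\le r_{x_0}$, we may take $t=t_{k+1}$ in \eqref{eq:qr2} and \eqref{eq:alpha}. This gives
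\begin{equation}\label{eq:square}
\eta\rho(x_{k+1})\le\frac{\alpha\, d(F(x_{k+1}),C)}{|\varphi'(t_{k+1})|}
\le\theta^2s_{k+1}=\frac{s_{k+1}}{s_k^2}\,\|d_k\|^2 .
\end{equation}
As $\theta\le1$, the induction is complete.

Now \eqref{eq:ind} places $\{x_k\}$ in $B(x_0,t_*)$, and \eqref{eq:dk} gives \eqref{eq:c1}. Since $\|d_{k+1}\|\le\eta\rho(x_{k+1})$, \eqref{eq:square} gives \eqref{eq:c2}. By \eqref{eq:c1}, $\|x_j-x_k\|\le t_j-t_k$ for $j\ge k$, so $\{x_k\}$ has a limit $x_*$ that satisfies \eqref{eq:c3}. The case $k=0$ of \eqref{eq:c3} says that $x_*\in B[x_0,t_*]$, and the two rates for $\{x_k\}$ follow from \eqref{eq:c3} and those for $\{t_k\}$. Finally, \eqref{eq:chain} gives $\alpha\,d(F(x_{k+1}),C)\le\varphi(t_{k+1})\to0$, so $F(x_*)$ lies in the closed set $C$.
\end{proof}

\begin{remark}\label{rem:used}
The proof uses less than was assumed. Convexity of $h$ served only to make $C$ closed. The second derivative of $f$ entered only in the last line of the proof of Proposition~\ref{pr:scalar}, where the left derivative of the convex function $\varphi'$ would do; so $f$ need only be continuously differentiable. Also, $\beta_{x_0}$ may be replaced by any function from $[0,t_*)$ to $[0,+\infty)$ for which the inequality in \eqref{eq:qr2} holds whenever $\|x-x_0\|\le t<t_*$.
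\end{remark}

\section{Special cases}\label{sec:special}

We close with two situations in which the chain \eqref{eq:chain} yields more than Theorem~\ref{th:main} asserts.

\subsection{Convergence result with a $Q$-quadratic rate}

Under {\bf h4}, a $Q$-quadratic rate is known: see \cite[Theorem~7]{Fe} for cone inclusions, and compare the journal version of \cite{FGO}. The same rate holds without {\bf h4} as soon as one step is shorter than its scalar bound. The passage from steps to errors below is that of \cite[Proposition~2]{Fe}.

\begin{corollary}\label{cor:Q}
In the setting of Theorem~\ref{th:main}, suppose that {\bf h4} holds or that $\|d_j\|<s_j$ for some $j$. Put $\ell=\max\{\xi,\sum_k\|d_k\|\}$. Then $\varphi'(\ell)<0$, and either $\{x_k\}$ is eventually constant or
\[
\limsup_{k\to\infty}\frac{\|x_*-x_{k+1}\|}{\|x_*-x_k\|^2}\le M:=\frac{\varphi''(\ell)}{2|\varphi'(\ell)|}.
\]
\end{corollary}
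\begin{proof}
We have $\ell\le t_*$, with strict inequality if some $\|d_j\|<s_j$. So $\varphi'(\ell)<0$ in both cases. Since $u+\|d_k\|\le\ell$ and $\varphi'$ is convex, the third line of \eqref{eq:chain} is at most $\varphi''(\ell)\|d_k\|^2/2$. Apply \eqref{eq:qr2} and \eqref{eq:alpha} with $t=\max\{\xi,\|x_{k+1}-x_0\|\}$, which lies in $[\xi,t_*)$ and is at most $\ell$. We get
\[
\|d_{k+1}\|\le\eta\rho(x_{k+1})\le\alpha\,d(F(x_{k+1}),C)/|\varphi'(\ell)|\le M\|d_k\|^2 .
\]
If one step vanishes, so do all later ones. Otherwise put $q_k=M\|d_k\|$, which tends to $0$. Once $q_k<1/2$, we have $\|d_{k+i}\|\le q_k^i\|d_k\|$ for all $i\ge0$, and hence
\[
\|x_*-x_{k+1}\|\le\frac{q_k}{1-q_k}\|d_k\|,\qquad
\|x_*-x_k\|\ge\frac{1-2q_k}{1-q_k}\|d_k\|.
\]
The quotient in the statement is then at most $M(1-q_k)/(1-2q_k)^2$, which tends to $M$.
\end{proof}

\subsection{Convergence result for a constant bound function}

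The next result concerns a constant $\beta$ in \eqref{eq:qr}. This is the form of the bound obtained in \cite{BF} near a regular point of \eqref{eq:inc}; compare \cite[Theorem~18]{FGO}.

\begin{corollary}
Let $F,f,\xi,\alpha,\eta,\Delta$ and $h$ be as in Theorem~\ref{th:main}, with {\bf h3} in force. In place of $t_*\le r_{x_0}$ and \eqref{eq:hyp}, assume that \eqref{eq:qr} holds with a constant $\beta>0$ and a radius $r\ge t_*$, and that
\[
\Delta\ge\xi\ge\eta\beta\, d(F(x_0),C),\qquad \alpha\ge\frac{\eta\beta}{\eta\beta[f'(\xi)+1]+1}.
\]
Then the conclusions of Theorem~\ref{th:main} remain valid. Those of Corollary~\ref{cor:Q} hold with or without {\bf h4}.
\end{corollary}
\begin{proof}
The condition on $\alpha$ says that $\eta\beta\le\alpha/|\varphi'(\xi)|$. Since $|\varphi'|$ is strictly decreasing on $[0,t_*)$, inequality \eqref{eq:alpha} holds with $\beta$ in place of $\beta_{x_0}$, and it is strict for $t>\xi$. By Remark~\ref{rem:used}, the preceding proofs apply with this constant. As $t_2>\xi$, \eqref{eq:chain} gives
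\[
\|d_2\|\le\eta\beta\,d(F(x_2),C)\le\eta\beta\,\varphi(t_2)/\alpha<s_2,
\]
which is the second alternative in the hypothesis of Corollary~\ref{cor:Q}.
\end{proof}

\end{document}
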